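# PUBLIC-TRAJECTORY PRIVACY FOR GAUSSIAN-SMOOTHED DP-SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent privacy certificate for proximal-anchored DP-SGD avoids dependence on the training horizon by smoothing the clipped gradients, making the update contract, and hiding all iterates but the last. We ask what the smoothed field costs when nothing is hidden. Counted in ordinary Gaussian steps, the cost of publishing it on a set of points is the exponential of the order-2 Rényi capacity of the smoothing kernels at those points. A lower bound for all mechanisms matches this cost, with leading constant one for large dimension, large samples and strong privacy. When the points are chosen online, a correlated-noise algorithm pays at most twice this cost. The algorithm accepts arbitrary averaging kernels, and its factor two is optimal already for finite-probe averages. For anchored training, every anchor strength gives a horizon-independent guarantee for the whole trajectory. A contractive constant schedule costs less than 4.82 steps.

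## 1 INTRODUCTION

DP-SGD adds independent Gaussian noise to each clipped batch gradient (Abadi et al., 2016). Over $T$ full-batch updates, its Rényi differential privacy (RDP) loss is $T$ times that of one update. Privacy amplification by iteration can remove this growth when the intermediate models stay secret (Feldman et al., 2018; Altschuler & Talwar, 2022). It does not apply when checkpoints are published or an analyst steers the run by looking at them.

Anonymous (2027) makes the hidden-state argument available for arbitrary losses. Gradients are clipped at norm $C$ and smoothed by a Gaussian of scale $\tau$, which gives the Lipschitz constant $L=C\sqrt{2/\pi}/\tau$. A proximal anchor of strength $\lambda>L$ then makes the update contract, and the final model has a bound independent of $T$.

That analysis uses smoothing only to obtain $L$, but smoothing gives much more. A bounded $L$-Lipschitz field can take unrelated values of norm $C/\sqrt\pi$ at the points $\tau e_1,\dots,\tau e_d$. A smoothed field cannot, because its values there average the same gradients under overlapping Gaussians. This leads to our question:

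*If every iterate is public, how many steps' worth of privacy does a run on the smoothed field have to spend?*

The answer depends on the set of points visited, however often they are visited. The argument has three parts.

▷ We spend privacy on probe locations. A function $\nu(y)$ records how precisely the gradient at $y$ has been measured, and the total cost is $\int\nu$. An average under a density $p$ is available at the usual noise level once $\int p^2/\nu\le1$.

▷ For a new query $p$, we increase $\nu^2$ by the smallest multiple of $p^2$ that meets this constraint. The multipliers certify that no offline choice could have saved more than half of the cost.

▷ We encode random matrices as smooth losses. A score identity then shows that no other mechanism, even a biased one, is asymptotically cheaper.

This gives the following results.

- The cost of a prescribed set of queries is its capacity, with matching upper and lower bounds (Theorem 1).
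- The whole field on a ball of radius $r$ can be published at cost $e^{r^2/\tau^2}$, the best dimension-free value. Anchored training therefore needs neither hidden states nor contraction for a horizon-independent bound (Theorem 2 and Corollary 1).
- Adaptively chosen queries cost at most twice their capacity and never more than composition (Theorem 3). No online mechanism for general kernels improves the factor two (Theorem 4).
- A finite-probe implementation is private for every number of probes (Proposition 1).

Our mechanisms correlate the noise across updates. This change is necessary: with independent noise and no projection, a linear loss makes composition exact for the trajectory.

## 2 PRELIMINARIES

### 2.1 NOTATION

We use the fixed-slot model and rescaled coordinates of Anonymous (2027), with the anchor at $0\in\mathbb R^d$. A dataset is $D=(z_1,\dots,z_n)$, and a slot may be empty. Record $z$ has a measurable field $v_z=\mathrm{clip}_C\nabla\ell(\cdot;z)$, and $v_\emptyset=0$. The losses are otherwise arbitrary. The full-batch field is $g^D=n^{-1}\sum_i v_{z_i}$.

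Integrals are taken against a fixed $\sigma$-finite Borel measure on $\mathbb R^d$, such as Lebesgue measure or counting measure on a finite probe set. A *kernel* is a probability density $p$. For any integrable $h$, write $g^D[h]=\int h\,g^D$. The Gaussian kernel $p_x$ is the density of $\mathcal N(x,\tau^2I_d)$, and $\bar g^D(x)=g^D[p_x]$ is the smoothed field. It is $L$-Lipschitz (Anonymous, 2027, Lemma 2).

We use $0/0=0$ and $a/0=\infty$ for $a>0$. The vectors $\zeta_t$ are independent with law $\mathcal N(0,I_d)$.

### 2.2 DIFFERENTIAL PRIVACY

Datasets are neighbors if one is obtained from the other by emptying a slot. Let $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\mathbb E_Q(dP/dQ)^\alpha$.

**Definition 1 (Cost).** *A mechanism has cost $M$ at noise level $\sigma$ if the laws $P,Q$ of its entire transcript on neighboring datasets satisfy*

$$D_\alpha(P\|Q)\le\frac{\alpha\mu^2}{2}\quad\text{for all }\alpha>1,\qquad \mu^2=\frac{C^2M}{n^2\sigma^2}.\tag{1}$$

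One DP-SGD step has cost $1$, and composition gives cost $T$.

## 3 RELATED WORK

### 3.1 SMOOTHING AND HIDDEN STATES

Convergent bounds for noisy gradient methods protect the last iterate (Altschuler & Talwar, 2022; Chien & Li, 2025; Anonymous, 2027). Wang et al. (2021) smooth the loss to improve the utility of DP-SGD. Variance-reduced methods privatize gradient differences, whose sensitivity is proportional to the step length (Arora et al., 2023; Kornowski et al., 2025). Their charges accumulate along the path, whereas capacity can stay bounded on arbitrarily long paths.

Carmon et al. (2023) estimate smoothed gradients throughout a small ball by reweighting probes drawn at its center. Hall et al. (2013) privately release a function in a reproducing kernel Hilbert space by adding a Gaussian process. The mechanism of Theorem 2 combines these two ideas. Our main contributions are the exact cost of an arbitrary set and the optimal online algorithm.

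### 3.2 FACTORIZATION MECHANISMS

Our algorithms are factorization mechanisms. The best such mechanism is known to be optimal up to constants for large datasets (Edmonds et al., 2020), and nearly optimal among unbiased mechanisms (Nikolov & Tang, 2024). For scalar fields, the little Grothendieck theorem relates general factorizations to the weights $\nu$ used here, with a constant loss (Pisier, 2012). Theorem 1 obtains the leading constant for vector fields, against all mechanisms. Its proof combines a fingerprinting identity (Bun et al., 2014; Cai et al., 2023) with the Hammersley–Chapman–Robbins step used by Nikolov & Tang (2024).

Nikolov et al. (2026) factor general workloads online, with a competitive ratio that includes $\log^3|U|$ for a record universe $U$. Nikolov & Tang (2026) study adaptive queries and lower bounds in that setting. Our universe is an infinite class of bounded fields. For this class we obtain the ratio $2$ in variance and prove it optimal.

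Our covering problem is a diagonal relative of the online semidefinite program of Nikolov et al. (2026). We solve it by the primal–dual method (Buchbinder & Naor, 2009), using the square-root telescoping behind AdaGrad (Duchi et al., 2011). The random nested sets in the online lower bound follow Karp et al. (1990).

## 4 CAPACITY FRAMEWORK

We first define capacity, then identify it with privacy cost, and finally apply it to anchored training. Proofs are in Appendix A.

### 4.1 COVERS AND CAPACITY

**Definition 2 (Capacity and covers).** *For kernels $p_1,\dots,p_T$, let*

$$\mathrm{Cap}(p_1,\dots,p_T)=\max_{\pi}\Big(\int\Big(\sum_t\pi_tp_t^2\Big)^{1/2}\Big)^2,\tag{2}$$

*where $\pi$ ranges over probability vectors. A function $\nu\ge0$ covers $p$ if $\int p^2/\nu\le1$. Its mass is $\int\nu$.*

The logarithm of (2) is the order-2 Rényi capacity. Part (a) below is the classical equality of capacity and radius (Sibson, 1969; Csiszár, 1995).

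**Lemma 1 (Geometry of capacity).**

*(a) The least mass of a function covering $p_1,\dots,p_T$ is their capacity.*

*(b) Suppose the polygonal path $x_1,\dots,x_T$ has length $\Lambda$ and its vertices lie in $N$ balls of radius $r$. Then*

$$\mathrm{Cap}(p_{x_1},\dots,p_{x_T})\le\min\Big\{T,\;1+\frac{\Lambda}{\sqrt{2\pi}\,\tau},\;Ne^{r^2/\tau^2}\Big\}.\tag{3}$$

*(c) For $x_t=re_t$ and $d\ge T$, the capacity does not depend on $d$ and tends to $e^{r^2/\tau^2}$ as $T\to\infty$.*

### 4.2 EXACT COST OF A PRESCRIBED SET

Suppose $\nu_1\le\nu_2\le\cdots$, where $\nu_t$ covers $p_t$ and has finite mass. On $\mathbb R^d\times(0,\infty)$, with Lebesgue measure in the second variable, define

$$f_t(y,s)=\frac{p_t(y)}{\nu_t(y)}\,\mathbf 1\{s\le\nu_t(y)\}.$$

The variable $s$ lets later queries refine earlier measurements, as in Brownian noise reduction (Whitehouse et al., 2022). Let $o_1,o_2,\dots$ be the Gram–Schmidt orthonormalization of the $f_t$ in $L^2$, with $o_t=0$ if $f_t$ lies in the earlier span. Put $\Gamma_{tj}=\langle f_t,o_j\rangle$ and $h_t(y)=\int o_t(y,s)\,ds$. The mechanism releases

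$$Y_t=g^D[h_t]+\sigma\zeta_t,\qquad \widehat g_t=\sum_{j\le t}\Gamma_{tj}Y_j.\tag{4}$$

The matrix $\Gamma$ is a Cholesky factor of the Gram matrix with entries $\int p_jp_t/\nu_{\max(j,t)}$. Computing it requires no access to the records.

**Lemma 2 (Release from growing covers).** *Let $p_t$ and $\nu_t$ depend on earlier releases, with $\int\nu_t\le M$ on every transcript. Then (4) has cost $M$, and*

$$\widehat g_t-g^D[p_t]=\sigma\sum_{j\le t}\Gamma_{tj}\zeta_j,\qquad\sum_{j\le t}\Gamma_{tj}^2\le1.\tag{5}$$

For the lower bounds, define

$$\chi^2=e^{\mu^2}-1,\qquad\vartheta_m=\frac d{d+1}\Big(1+\Big(\frac{dm}{n^2\chi^2}\Big)^{1/3}\Big)^{-3}.$$

**Theorem 1 (Cost equals capacity).** *Fix kernels $p_1,\dots,p_T$ and $\mu>0$.*

*(i) There is a mechanism with $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$ whose $t$-th error has law $\mathcal N(0,s_t^2I_d)$, where*

$$s_t^2\le\sigma^2=\frac{C^2}{n^2\mu^2}\,\mathrm{Cap}(p_1,\dots,p_T).$$

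*(ii) Suppose a mechanism has $D_2\le\mu^2$ on all neighbors, and $\mathbb E\|\widehat g_t-g^D[p_t]\|^2\le d\sigma^2$ for every $t$ and every dataset of $C^\infty$ losses. Then*

$$\sigma^2\ge\vartheta_T\,\frac{C^2}{n^2\chi^2}\,\mathrm{Cap}(p_1,\dots,p_T).\tag{6}$$

The ratio of the two bounds tends to one as $d\to\infty$, $\mu\to0$ and $n\mu/\sqrt{dT}\to\infty$. The convergence is uniform over the kernels.

### 4.3 A HORIZON-INDEPENDENT CERTIFICATE FOR ALL ITERATES

**Theorem 2 (Publishing a ball).** *Let $R=r/\tau$. A mechanism of cost $e^{R^2}$ publishes a continuous field $\widehat g$ with mean squared error at most $d\sigma^2$ at each point $\|x\|\le r$, and*

$$\mathbb E\sup_{\|x\|\le r}\|\widehat g(x)-\bar g^D(x)\|\le\sigma\sqrt d\,\big(1+R\sqrt{1+R^2}\big).\tag{7}$$

*No smaller cost achieves the pointwise guarantee for all $d,n,\sigma$.*

Let $\mathcal K$ be closed and convex with $0\in\mathcal K$. For $\eta_t>0$ and $0\le\eta_t\lambda_t\le1$, train on the published field:

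$$\phi_0=0,\qquad\phi_{t+1}=\Pi_{\mathcal K}\big[(1-\eta_t\lambda_t)\phi_t-\eta_t\,\mathrm{clip}_C\,\widehat g(\phi_t)\big].\tag{8}$$

Write $c_t=1-\eta_t\lambda_t+\eta_tL$, and let $\phi_t^\circ$ be the same recursion driven by $\bar g^D$.

**Corollary 1 (Anchored training in public).** *In each case below, the run stays in a ball that Theorem 2 publishes at the stated cost. That cost covers any number of runs, of any length.*

*(a) If $\lambda_t\ge\lambda>0$, the cost is $\exp(\pi L^2/(2\lambda^2))$.*

*(b) If $\eta_tL\le1$ and $\prod_{t=j}^{k-1}c_t\le e^B$ for all $j<k$, with $B\ge0$, the cost is at most $\exp(3.27(1+B)^2)$.*

*(c) For a constant schedule with $L<\lambda$, the cost is below $e^{\pi/2}<4.82$. At privacy level $\mu$,*

$$\mathbb E\sup_{t\ge0}\|\phi_t-\phi_t^\circ\|\le6.61\,\frac{C\sqrt d}{n\mu(\lambda-L)}.\tag{9}$$

Part (a) allows every update to be expansive. Part (b) includes every schedule of the form (8) accepted by the interval check of Anonymous (2027). It grows faster in $B$ than their bound, but it needs no positive decay rate.

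## 5 CAPACITY-ADAPTIVE ALGORITHM

A run may explore only a thin part of the ball that contains it, and an unanchored run need not stay in any fixed ball. Algorithm 1 pays for the set that is actually visited. Proofs are in Appendix B.

**Algorithm 1** Capacity-adaptive gradient release

**Require:** dataset $D$, noise level $\sigma$, budget $M$. Set $\nu_0=0$. For $t=1,\dots,T$:

1. Receive a kernel $p_t$, which may depend on earlier releases.
2. Let $w_t$ be the least $w\ge0$ such that $(\nu_{t-1}^2+wp_t^2)^{1/2}$ covers $p_t$.
3. Set $\nu_t=(\nu_{t-1}^2+w_tp_t^2)^{1/2}$. If $\int\nu_t>M$, stop.
4. Release $Y_t$ and $\widehat g_t$ by (4).

### 5.1 ONLINE PRIVACY GUARANTEE

**Theorem 3 (Twice the capacity suffices online).** *Algorithm 1 has cost $M$, and on every transcript*

$$\int\nu_t\le\min\{t,\;2\,\mathrm{Cap}(p_1,\dots,p_t)\}.\tag{10}$$

*It therefore keeps answering while the right side is at most $M$. For queries chosen independently of the noise, each error is centered Gaussian with covariance at most $\sigma^2I_d$. For adaptive queries, with probability at least $1-\delta$, all answers satisfy*

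$$\|\widehat g_t-g^D[p_t]\|\le\sigma\big(\sqrt d+\sqrt T+\sqrt{2\log(1/\delta)}\big).\tag{11}$$

Fresh noise has norm about $\sigma\sqrt d$. Thus adaptivity does not change the leading Euclidean error when $T\ll d$, as in full-model fine-tuning.

For example, run (8) on these answers with no anchor. The path has length at most $C\sum_t\eta_t$, so (3) and (10) show that $M=2+L\sum_t\eta_t$ suffices. Dividing the same training time into finer steps does not raise this budget.

### 5.2 OPTIMALITY OF THE FACTOR TWO

A mechanism is *online* if it produces each answer before seeing later queries.

**Theorem 4 (Twice the capacity is necessary online).** *For every $\epsilon>0$ there are an integer $m$, a number $Q$, and a finite family of query lists with the following properties. Every query is a uniform average over a subset of $m$ fixed probes, and every list has capacity at most $Q$. Any online mechanism that meets the hypotheses of Theorem 1(ii) on each list has*

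$$\sigma^2\ge\vartheta_m\,\frac{C^2}{n^2\chi^2}\,(2-\epsilon)Q.\tag{12}$$

The numbers $m$ and $Q$ depend only on $\epsilon$, and the mechanism may know the family. Algorithm 1 answers every list with $\sigma^2=2QC^2/(n\mu)^2$.

### 5.3 FINITE-PROBE IMPLEMENTATION

At step $t$, draw $K$ fresh public probes $y_{t,k}$ independently from $|h_t|/\|h_t\|_1$, and set

$$\widetilde r_t(z)=\frac{\|h_t\|_1}{K}\sum_{k=1}^K\mathrm{sign}(h_t(y_{t,k}))\,v_z(y_{t,k}).$$

If $h_t=0$, set $\widetilde r_t(z)=0$. Fix $\epsilon>0$. Following Feldman & Zrnic (2021), obtain $\widehat r_t(z)$ by clipping $\widetilde r_t(z)$ to the remaining radius

$$\Big((1+\epsilon)C^2M-\sum_{j<t}\|\widehat r_j(z)\|^2\Big)^{1/2}.$$

In (4), replace $g^D[h_t]$ by $n^{-1}\sum_i\widehat r_t(z_i)$.

**Proposition 1 (Finite probes).** *For every $K\ge1$, this implementation has cost $(1+\epsilon)M$. Its error is (5) plus a term $\Delta_t$ with*

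$$\mathbb E\max_{t\le T}\|\Delta_t\|\le\big(1+\sqrt{1+1/\epsilon}\big)\,C\sqrt{TM/K}.$$

This counts gradient evaluations only. We assume that the integration and sampling steps, which do not access the records, are exact.

## 6 COMPARISON WITH THE HIDDEN-STATE CERTIFICATE

Independent noise averages out across updates, while reused noise does not. The appropriate comparison is therefore model error at equal privacy.

Take a constant full-batch schedule without reference correction, and let $c=1-\eta(\lambda-L)$. For $c\ge1$, the causal certificate of Anonymous (2027, Eq. 46) has cost $T$. For $c<1$, its cost tends to $(1+c)/(1-c)$. In the latter case, contraction bounds the root mean squared distance of their iterate from $\phi_t^\circ$ by

$$\frac{\eta\sigma\sqrt d}{\sqrt{1-c^2}}=\frac{C\sqrt d}{n\mu(\lambda-L)}.$$

The proof of (9) gives this expression times $e^{R^2/2}(1+R\sqrt{1+R^2})$, where $R=\sqrt{\pi/2}\,L/\lambda$. Table 1 evaluates these formulas. We ran no training experiments.

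| $L/\lambda$ | 0.25 | 0.5 | 0.9 | 1 | 1.5 |
|---|---|---|---|---|---|
| Cost of publishing all iterates | 1.10 | 1.48 | 3.57 | 4.81 | 34.3 |
| Hidden-state certificate bounded in $T$ | yes | yes | yes | no | no |
| Our error bound divided by theirs | 1.40 | 2.12 | 5.10 | n/a | n/a |

Table 1: In the contractive range, publishing every iterate loses a constant factor in the error bound. Outside it, the public guarantee stays bounded while the hidden-state certificate grows with $T$.

## 7 CONCLUSION

The privacy cost of publishing smoothed gradients is the capacity of the queried set, and learning that set online costs at most a further factor of two. Smoothing and an anchor therefore suffice for horizon-independent privacy of a fully public run.

Three questions remain open. Our lower bounds concern answering gradient queries with large samples, so they leave room for cheaper methods with small samples or with only an optimizer as output. Theorem 4 uses finite-probe kernels, and for Gaussian kernels alone we know only that the online ratio lies in $[1,2]$. Finally, we remove the $\sqrt T$ term of (11) only when a ball is declared in advance.

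## A PROOFS FOR THE CAPACITY FRAMEWORK

### A.1 Proof of Lemma 1

(a) If $\nu$ covers every $p_t$, Cauchy–Schwarz gives

$$\Big(\int\Big(\sum_t\pi_tp_t^2\Big)^{1/2}\Big)^2\le\int\nu\cdot\sum_t\pi_t\int\frac{p_t^2}{\nu}\le\int\nu.$$

Conversely, let $\Phi(w)=2\int(\sum_tw_tp_t^2)^{1/2}-\sum_tw_t$ for $w\ge0$. Writing $w=W\pi$ and optimizing over $W$ shows that $\Phi$ is maximized at $w=\mathrm{Cap}\cdot\pi$, where $\pi$ attains (2). For this $w$, the function $\nu=(\sum_tw_tp_t^2)^{1/2}$ has mass $\mathrm{Cap}$. For $\epsilon>0$,

$$0\ge\frac{\Phi(w+\epsilon e_t)-\Phi(w)}{\epsilon}=\int\frac{2p_t^2}{(\nu^2+\epsilon p_t^2)^{1/2}+\nu}-1.$$

Monotone convergence as $\epsilon\downarrow0$ shows that $\nu$ covers $p_t$.

(b) The function $\max_tp_{x_t}$ covers every kernel. Its mass is at most $1+\sum_{t<T}\int(p_{x_{t+1}}-p_{x_t})_+$. Each summand is a total variation distance between Gaussians, and is at most $\min\{1,\|x_{t+1}-x_t\|/(\sqrt{2\pi}\tau)\}$. This gives the first two bounds. Since $\int p_x^2/p_c=e^{\|x-c\|^2/\tau^2}$, the sum of $e^{r^2/\tau^2}p_c$ over the $N$ centers $c$ is also a cover.

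(c) Put $R=r/\tau$ and integrate against $p_0$. The integral in (2) becomes $\mathbb E(\sum_t\pi_te^{2RU_t-R^2})^{1/2}$ for independent standard normals $U_t$, which does not involve $d$. For uniform $\pi$, the inner average tends almost surely to $e^{R^2}$. Fatou's lemma and part (b) give the limit. □

### A.2 Proof of Lemma 2

We use the Gaussian case of the filter of Feldman & Zrnic (2021).

**Lemma 3 (Pathwise budget).** *Suppose $Y_t=n^{-1}\sum_ir_t(z_i)+\sigma\zeta_t$ for $t\le T$. Here $r_t(z)$ depends only on $z$, earlier releases and public randomness, and $r_t(\emptyset)=0$. If $\sum_t\|r_t(z)\|^2\le C^2M$ for every $z$ and every transcript, the mechanism has cost $M$.*

*Proof.* Let $z$ be the changed record and put $u_t=\pm r_t(z)/(n\sigma)$, with the sign set by the order of the datasets. Under the second dataset, the likelihood ratio is $\exp\sum_t(\langle u_t,\zeta_t\rangle-\|u_t\|^2/2)$. Its $\alpha$-th power is

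$$\exp\sum_t\Big(\alpha\langle u_t,\zeta_t\rangle-\frac{\alpha^2}2\|u_t\|^2\Big)\cdot\exp\Big(\frac{\alpha(\alpha-1)}2\sum_t\|u_t\|^2\Big).$$

The first factor has mean one because $u_t$ is predictable. The second is at most $\exp(\alpha(\alpha-1)\mu^2/2)$. □

For Lemma 2, let $t$ be the last answered step and $E=\{(y,s):0<s\le\nu_t(y)\}$. This set has measure at most $M$ and supports $o_1,\dots,o_t$. Put $r_j(z)=\int h_jv_z=\iint_E o_jv_z$ for $j\le t$, and $r_j=0$ afterwards. Bessel's inequality in each coordinate gives

$$\sum_j\|r_j(z)\|^2\le\iint_E\|v_z(y)\|^2\le C^2M.\tag{13}$$

Lemma 3 now gives the cost.

Integrating $f_t=\sum_j\Gamma_{tj}o_j$ over $s$ gives $p_t=\sum_j\Gamma_{tj}h_j$, which proves the identity in (5). Finally, $\sum_j\Gamma_{tj}^2=\|f_t\|_2^2=\int p_t^2/\nu_t\le1$. □

### A.3 Proof of Theorem 1

Part (i) is Lemma 2 with every $\nu_t$ equal to the optimal cover from Lemma 1(a).

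For the lower bounds, let $a:\mathbb R^d\to\mathbb R^m$ be integrable, and put $A(v)=\int v\,a^\top\in\mathbb R^{d\times m}$. Let $z_G$ be a measurable family of records indexed by $G\in\mathbb R^{d\times m}$, with $z_{cG}=z_G$ for $c>0$. Define

$$J=\mathbb E\langle G,A(v_{z_G})\rangle\quad\text{for standard Gaussian }G.$$

Let $\Theta$ have independent $\mathcal N(0,\beta^2)$ entries. Let $Z_1,\dots,Z_n$ be independent standard Gaussian matrices, also independent of $\Theta$, and put $G_i=\Theta+Z_i$. Write $D^{(0)}=(z_{G_1},\dots,z_{G_n})$, and obtain $D^{(i)}$ by emptying slot $i$.

**Lemma 4 (Score inequality).** *Let $\widehat A$ have $D_2\le\mu^2$ on neighbors, and put $\mathcal E_i^2=\mathbb E\|\widehat A(D^{(i)})-A(g^{D^{(i)}})\|_F^2$. Then*

$$\frac{J}{\sqrt{1+\beta^2}}\le\chi\sum_{i=1}^n\mathcal E_i+\frac{\sqrt{dm}}{\beta}\,\mathcal E_0.\tag{14}$$

*Proof.* Assume that all $\mathcal E_i$ are finite. Given $G_1,\dots,G_n$, the mean of $\Theta$ is $\sum_iG_i/(n+\beta^{-2})$. Hence $\sum_iZ_i-\beta^{-2}\Theta$ has conditional mean zero, and

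$$\sum_i\mathbb E\langle Z_i,\widehat A(D^{(0)})\rangle=\beta^{-2}\,\mathbb E\langle\Theta,\widehat A(D^{(0)})\rangle.\tag{15}$$

We have $\mathbb E[\Theta\mid G_i]=\beta^2G_i/(1+\beta^2)$, and $G_i/\sqrt{1+\beta^2}$ is standard Gaussian. Scale invariance of $z_G$ therefore gives

$$\beta^{-2}\,\mathbb E\langle\Theta,A(g^{D^{(0)}})\rangle=J/\sqrt{1+\beta^2}.$$

By Cauchy–Schwarz, the right side of (15) differs from this by at most $\sqrt{dm}\,\mathcal E_0/\beta$.

For the left side, $D_2(P\|P')\le\mu^2$ means $\mathrm{Var}_{P'}(dP/dP')\le\chi^2$. Thus $\mathbb E_Pf\le\mathbb E_{P'}f+\chi\sqrt{\mathrm{Var}_{P'}f}$. Let $b_i$ and $\Sigma_i$ be the mean and covariance of $\widehat A(D^{(i)})$ given $D^{(i)}$. Conditional on $\Theta,Z_1,\dots,Z_n$, the $i$-th term is at most

$$\langle Z_i,b_i\rangle+\chi\langle Z_i,\Sigma_iZ_i\rangle^{1/2}.$$

The pair $(b_i,\Sigma_i)$ is independent of $Z_i$. The expectation is therefore at most $\chi(\mathbb E\operatorname{tr}\Sigma_i)^{1/2}\le\chi\mathcal E_i$. □

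We always take $\beta^3=\sqrt{dm}/(n\chi)$. If all $\mathcal E_i\le\mathcal E$, then (14) becomes

$$J\le n\chi(1+\beta^2)^{3/2}\,\mathcal E.\tag{16}$$

Let $\gamma_d=\mathbb E\|\zeta_1\|$. The identity $\gamma_d\gamma_{d+1}=d$ and the bound $\gamma_{d+1}\le\sqrt{d+1}$ give $\gamma_d^2/d\ge d/(d+1)$.

For part (ii), let $\pi$ attain (2). Take $m=T$ and $a=(\sqrt{\pi_t}\,p_t)_t$, so that $\int\|a\|=\sqrt{\mathrm{Cap}}$. The estimator with columns $\sqrt{\pi_t}\,\widehat g_t$ has $\mathcal E_i\le\sqrt d\,\sigma$.

It remains to construct the records. Fix $\epsilon\in(0,1)$. Partition $\{a\ne0\}$ into finitely many Borel cells, on each of which $a/\|a\|$ is within $\epsilon$ of a unit vector $u_j$. By inner regularity, choose compact subsets $F_j$ of the cells that together omit at most $\epsilon$ of $\int\|a\|$. Choose smooth compactly supported functions $\psi_j$ with disjoint supports and $\psi_j=1$ near $F_j$. Define, for almost every $G$,

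$$\ell(y;z_G)=C\sum_j\psi_j(y)\Big\langle\frac{Gu_j}{\|Gu_j\|},y\Big\rangle.\tag{17}$$

On $F_j$ the clipped gradient is $CGu_j/\|Gu_j\|$. Splitting $a(y)$ into components parallel and orthogonal to $u_j$ gives

$$\mathbb E\langle Ga(y),v_{z_G}(y)\rangle=C\gamma_d\langle a(y),u_j\rangle\ge(1-\epsilon)C\gamma_d\|a(y)\|.$$

Elsewhere, clipping makes this expectation at least $-C\gamma_d\|a(y)\|$. Hence $J\ge C\gamma_d((1-\epsilon)\sqrt{\mathrm{Cap}}-2\epsilon)$. Substitute into (16), let $\epsilon\downarrow0$, and square to obtain (6). □

### A.4 Proof of Theorem 2

Let $U\sim\mathcal N(0,I_d)$, and let $\mathrm{He}_k$, $k\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. Their generating function is $e^{\langle u,U\rangle-\|u\|^2/2}=\sum_ku^k\,\mathrm{He}_k(U)/\sqrt{k!}$, with convergence in $L^2$. A Gaussian change of measure gives

$$\bar g^D(\tau u)=\sum_k\frac{u^k}{\sqrt{k!}}\,\mathbb E[\mathrm{He}_k(U)\,g^D(\tau U)].$$

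Release $Y_k=e^{R^2/2}\,\mathbb E[\mathrm{He}_k(U)g^D(\tau U)]+\sigma\zeta_k$ for every $k$. By Parseval, the squared mean shifts between neighbors sum to at most $e^{R^2}C^2/n^2$. Rényi divergence of order $\alpha>1$ is additive over countable products (van Erven & Harremoës, 2014), so the cost is $e^{R^2}$.

Put $F_k(u)=e^{-R^2/2}u^k/\sqrt{k!}$ and $\widehat g(\tau u)=\sum_kF_k(u)Y_k$. The series converges locally uniformly almost surely, because $\sum_ks^{|k|}/\sqrt{k!}<\infty$ for every $s>0$. The error is $\sigma\sum_kF_k(u)\zeta_k$. For $\|u\|,\|u'\|\le R$,

$$\langle F(u),F(u')\rangle=e^{\langle u,u'\rangle-R^2}\le1,$$

which gives the pointwise guarantee. Differentiating in both arguments gives

$$\|DF(u)h\|^2=e^{\|u\|^2-R^2}\big(\|h\|^2+\langle u,h\rangle^2\big)\le(1+R^2)\|h\|^2.$$

For unit vectors $b$, let $X_{u,b}=\sum_kF_k(u)\langle b,\zeta_k\rangle$. Then

$$\begin{aligned}\mathbb E(X_{u,b}-X_{u',b'})^2&=\|F(u)-F(u')\|^2+\langle F(u),F(u')\rangle\|b-b'\|^2\\&\le(1+R^2)\|u-u'\|^2+\|b-b'\|^2.\end{aligned}$$

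The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin, 2018). Comparing with $\sqrt{1+R^2}\langle u,\xi\rangle+\langle b,\xi'\rangle$, for independent standard Gaussians $\xi,\xi'$, proves (7).

For optimality, let $M<e^{R^2}$. By Lemma 1(c), the points $re_1,\dots,re_T$ have capacity above $M$ for some $T$. Take $d$ large, $\mu$ small and then $n$ large, with $\sigma=C\sqrt M/(n\mu)$. A mechanism of cost $M$ with the pointwise guarantee would contradict (6). □

### A.5 Proof of Corollary 1

Every run is a post-processing of $\widehat g$. Since $0\in\mathcal K$,

$$\|\phi_{t+1}\|\le\rho_t\|\phi_t\|+\eta_tC,\qquad\rho_t=1-\eta_t\lambda_t\in[0,1].$$

(a) Induction gives $\|\phi_t\|\le C/\lambda$. Take $R=C/(\lambda\tau)=\sqrt{\pi/2}\,L/\lambda$.

(b) Let $H_0=0$ and $H_{t+1}=(H_t+\log c_t)_+$. Then $H_t$ is the largest log-product over a possibly empty interval ending at $t-1$, so $H_t\le B$. Put $X_t=(1+H_t)/\log2\ge1$. We show by induction that $L\|\phi_t\|/C\le X_t$. The induction hypothesis gives

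$$L\|\phi_{t+1}\|/C\le\rho_tX_t+c_t-\rho_t.$$

If $c_t\ge1$, then $c_t\le2$, and the right side is at most $X_t+c_t-1\le X_t+\log_2c_t=X_{t+1}$.

If $c_t<1$, it is at most $c_tX_t\le e^{H_{t+1}-H_t}X_t\le X_{t+1}$. The last step uses $H_{t+1}\le H_t$ and the fact that $(1+x)e^{-x}$ decreases on $[0,\infty)$.

Thus $R=\sqrt{\pi/2}\,(1+B)/\log2$ suffices, and $R^2\le3.27(1+B)^2$.

(c) Clipping projects onto a ball containing $\bar g^D(x)$, so it does not increase the error. Let $S$ be the supremum in (7). Then

$$\|\phi_{t+1}-\phi_{t+1}^\circ\|\le\big(1-\eta(\lambda-L)\big)\|\phi_t-\phi_t^\circ\|+\eta S,$$

so every deviation is at most $S/(\lambda-L)$. Substitute $\sigma=Ce^{R^2/2}/(n\mu)$ into (7). For $R^2\le\pi/2$, we have $e^{R^2/2}(1+R\sqrt{1+R^2})<6.61$. □

## B PROOFS FOR THE CAPACITY-ADAPTIVE ALGORITHM

### B.1 Proof of Theorem 3

Let $V(w)=\int p_t^2/(\nu_{t-1}^2+wp_t^2)^{1/2}$. This function is nonincreasing and satisfies $V(w)\le w^{-1/2}$. It is continuous for $w>0$ by dominated convergence, and $V(w)\uparrow V(0)$ as $w\downarrow0$ by monotone convergence. Hence $w_t$ exists, $w_t\le1$, and $V(w_t)=1$ whenever $w_t>0$.

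Put $M_t=\int\nu_t$ and $W_t=\sum_{j\le t}w_j$. Since $0\le\nu_{t-1}\le\nu_t$,

$$M_t-M_{t-1}=\int\frac{w_tp_t^2}{\nu_t+\nu_{t-1}}\in\Big[\frac{w_t}2,\;w_t\Big].$$

Summing gives $W_t/2\le M_t\le W_t\le t$. Also $\nu_t^2=\sum_{j\le t}w_jp_j^2$ and $W_t\ge w_1=1$. Taking $\pi_j=w_j/W_t$ in (2) yields

$$M_t^2\le W_t\,\mathrm{Cap}(p_1,\dots,p_t)\le2M_t\,\mathrm{Cap}(p_1,\dots,p_t),$$

which proves (10).

Lemma 2 gives the cost. If the queries are fixed independently of the noise, so is $\Gamma$, and (5) gives the Gaussian error law. For adaptive queries, (5) bounds every error by $\sigma$ times the operator norm of the $d\times T$ matrix with columns $\zeta_1,\dots,\zeta_T$. That norm exceeds $\sqrt d+\sqrt T+u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001). This proves (11). □

### B.2 Proof of Theorem 4

**The lists.** Fix integers $N,q\ge2$ and $m=Nq$ distinct probes $y_{j,c}$, for $j\in[N]$ and $c\in[q]$. Use counting measure on these probes. For a permutation $(j_1,\dots,j_N)$, put $S_k=\{j_1,\dots,j_k\}$.

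The list has stages $k=N,N-1,\dots,1$. Stage $k$ asks, for every $\mathbf c\in[q]^{S_k}$, for the uniform average over $\{y_{j,c_j}:j\in S_k\}$. The order within a stage depends only on the set $S_k$.

Let $\nu(y_{j_i,c})=1/(2i-1)$. A query $p$ in stage $k$ has $\int p^2/\nu=k^{-2}\sum_{i\le k}(2i-1)=1$. Write $\mathcal H_N=\sum_{k\le N}1/k$. By Lemma 1(a), every list has capacity at most

$$Q=q\sum_{i\le N}\frac1{2i-1}\le q\Big(1+\frac{\mathcal H_N}2\Big).$$

**What an online mechanism reveals.** Fix a dataset and draw the permutation uniformly. Define the contrasts

$$b_{j,c}=g^D(y_{j,c})-\frac1q\sum_{c'}g^D(y_{j,c'}).$$

From the stage-$k$ answers $\widehat g(\mathbf c)$, form

$$\widehat b^{(k)}_{j,c}=k\Big(\operatorname*{avg}_{\mathbf c:\,c_j=c}\widehat g(\mathbf c)-\operatorname*{avg}_{\mathbf c}\widehat g(\mathbf c)\Big),\qquad j\in S_k.$$

Exact answers would return $b_{j,c}$. Under the uniform law on $\mathbf c$, the function $\mathbf c\mapsto(\widehat b^{(k)}_{j,c_j}-b_{j,c_j})/k$ is the orthogonal projection of the answer error onto the mean-zero functions of $c_j$. These subspaces are mutually orthogonal, so

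$$\mathbb E\sum_{j\in S_k}\sum_c\|\widehat b^{(k)}_{j,c}-b_{j,c}\|^2\le qk^2d\sigma^2.$$

Because the mechanism is online, $j_k$ is uniform on $S_k$ given all queries and answers through stage $k$. Therefore

$$\mathbb E\sum_c\|\widehat b^{(k)}_{j_k,c}-b_{j_k,c}\|^2\le qk\,d\sigma^2.\tag{18}$$

**Applying the score inequality.** In $\mathbb R^m$, let $u_{j,c}=e_{j,c}-q^{-1}\sum_{c'}e_{j,c'}$, which has norm $\sqrt{1-1/q}$. As in (17), choose smooth losses with

$$v_{z_G}(y_{j,c})=C\,Gu_{j,c}/\|Gu_{j,c}\|.$$

These records do not depend on the permutation, so neither do the random datasets in Lemma 4.

For a fixed permutation, set $a(y_{j_k,c})=u_{j_k,c}/k$. Column $(j_k,c)$ of $A(g^D)$ is $b_{j_k,c}/k$. Estimate it by $\widehat b^{(k)}_{j_k,c}/k$. This estimator is a post-processing of the answers, so (14) holds with

$$J=C\gamma_d\sum_{k,c}\frac{\|u_{j_k,c}\|}{k}=C\gamma_d\sqrt{q(q-1)}\,\mathcal H_N.$$

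By (18), each $\mathcal E_i^2$ has average at most $q\mathcal H_Nd\sigma^2$ over permutations. Average (14) and apply Jensen's inequality to obtain (16) with $\mathcal E^2=q\mathcal H_Nd\sigma^2$. Squaring gives

$$\sigma^2\ge\vartheta_m\,\frac{C^2}{n^2\chi^2}\,(q-1)\mathcal H_N.$$

Finally, $(q-1)\mathcal H_N/Q\ge(1-1/q)\,\mathcal H_N/(1+\mathcal H_N/2)$, which exceeds $2-\epsilon$ for large $N$ and $q$. □

### B.3 Proof of Proposition 1

The clipping rule enforces $\sum_t\|\widehat r_t(z)\|^2\le(1+\epsilon)C^2M$ on every transcript. The probes are functions of earlier releases and public randomness, so Lemma 3 gives the cost.

Fix $z$. Stack the vectors $r_t(z)=\int h_tv_z$ into a single vector $r$, and define $\widetilde r$ and $\widehat r$ likewise. By (13), $\|r\|^2\le C^2M$. Cauchy–Schwarz on the support of $o_t$ gives $\|h_t\|_1\le\sqrt M$. Each $\widetilde r_t(z)$ is conditionally unbiased, so

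$$\mathbb E\|\widetilde r-r\|^2\le TC^2M/K.\tag{19}$$

Each block of $\widehat r$ is the corresponding block of $\widetilde r$ times a number in $[0,1]$. Also $\|\widehat r\|^2=\min\{\|\widetilde r\|^2,(1+\epsilon)C^2M\}$. Hence

$$\|\widetilde r-\widehat r\|^2\le\|\widetilde r\|^2-\|\widehat r\|^2=\big(\|\widetilde r\|^2-(1+\epsilon)C^2M\big)_+\le(1+1/\epsilon)\|\widetilde r-r\|^2.$$

The last step uses $\|\widetilde r\|^2\le(1+\epsilon)\|r\|^2+(1+1/\epsilon)\|\widetilde r-r\|^2$. It follows that $\|\widehat r-r\|\le(1+\sqrt{1+1/\epsilon})\|\widetilde r-r\|$.

Every row of $\Gamma$ has norm at most one, so

$$\max_t\|\Delta_t\|\le\frac1n\sum_i\|\widehat r(z_i)-r(z_i)\|.$$

Taking expectations and applying (19) completes the proof. □
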